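# The space needed to approximate the strength of a graph in $p$ passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a graph on at most $n$ vertices, given as a stream of edges with polynomially bounded positive integer weights. Fix $p\ge1$ and $\alpha>0$, and let $\varepsilon=n^{-\alpha}$. We show that, up to a factor $n^{o(1)}$, a randomized algorithm making $p$ passes needs
$$\min\left(n^2,\; n/\varepsilon^{2^p/(2^p-1)}\right)$$
bits to approximate the strength within $1+\varepsilon$, and that this amount is sufficient. The optimal exponents of $1/\varepsilon$ are thus $2,\ 4/3,\ 8/7,\dots$ for $1,2,3,\dots$ passes. The upper bound holds for all $p$ and $\varepsilon$ with only a polylogarithmic overhead. It is a bound on space, and the algorithm takes exponential time.

**Key-words:** strength of a graph, spanning tree packing, partition, streaming, lower bound.

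## 1 Introduction

Let $G=(V,E)$ be a graph with edge weights $w$. For a partition $P$ of $V$, let $\delta P$ be the set of edges joining different parts. The *strength* of $G$, due to Cunningham [12], is
$$\sigma(G)=\min_{|P|\ge2}\frac{w(\delta P)}{|P|-1}.$$
By the theorem of Tutte and Nash-Williams, it is also the largest value of a fractional packing of spanning trees [22, Chapter 51].

Galtier [14] approximates the strength of an unweighted graph within $1+\varepsilon$ by sweeping $O(\log n/\varepsilon^2)$ times through the list of edges, with memory linear in the size of the graph. With community detection in mind, one would like to know how few sweeps and how little memory can do. Running time is now well understood: Chandrasekaran and Sagar [9] compute the exact strength in randomized almost-linear time. We settle the other question for every fixed number of sweeps, up to a factor $n^{o(1)}$.

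In our model, an algorithm reads $p$ times a stream of weighted edges, in a fixed arbitrary order. Parallel edges are allowed, and there are at most $n$ vertices. The weights are positive integers of total at most $n^c$, for a constant $c\ge5$. With probability at least $2/3$, the output must lie in $[\sigma(G),(1+\varepsilon)\sigma(G)]$. The notation $\tilde O$ hides powers of $\log n$.

**Theorem 1** *Fix $p\ge1$ and $\alpha>0$, and let $\varepsilon=n^{-\alpha}$. The least number of bits of memory of such an algorithm is*
$$n^{\pm o(1)}\cdot\min\left(n^2,\ n/\varepsilon^{2^p/(2^p-1)}\right).$$

A cut sparsifier can be built in one pass and gives the strength in space $\tilde O(n/\varepsilon^2)$ [1, 19]. The factor $1/\varepsilon^2$ is necessary for storing all the cuts [2], but this says nothing about computing one optimum. Indeed, Ding et al. [13] approximate the minimum cut in one pass with $\tilde O(n/\varepsilon)$ bits. The minimum cut is even computed exactly in space $\tilde O(n)$, in two passes for simple graphs [3] and in $O(\log n)$ passes for weighted graphs [20]. Theorem 1 shows that the strength behaves differently, although the two quantities are within a factor 2 of each other. In one pass, sparsification is essentially optimal for it.

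The closest lower bounds are those of Assadi and Raz [4] and of Chen et al. [10] for reachability, and of Assadi and Sundaresan [5] for approximate matchings. They give nearly quadratic space for a constant number of passes. They do not give an exponent of $1/\varepsilon$ that changes with each pass. To our knowledge, the lower bound of Theorem 1 is new for every $p$, and the upper bound is new for $p\ge2$.

Section 2 collects facts on the strength. Section 3 gives the algorithm and Section 4 the lower bound, and together they prove Theorem 1. These two sections can be read independently. In both, the exponent comes from a quantity that is replaced by its square root at each pass.

## 2 Some preliminary facts

For $S\subseteq V$, let $I(S)$ be the weight of the edges inside $S$, loops included, and let $d(S)$ be the weight of the edges leaving $S$. A set is *proper* if it differs from $\emptyset$ and $V$. Every proper set has $d(S)\ge\sigma=\sigma(G)$.

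Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the following results.

**Fact 1**

1. *[1, 19] For $0<\xi\le1$, one pass and $\tilde O(n/\xi^2)$ bits give, with high probability, a weighted graph whose cut function $\hat d$ satisfies $d\le\hat d\le(1+\xi)d$.*
2. *[17] If $G$ is connected and $j\ge1$ is an integer, at most $2n^{2j}$ proper sets have $d(S)\le j\sigma$.*
3. *(Edmonds, see [22]) Suppose that in a rooted capacitated digraph, every nonempty set avoiding the root is entered by capacity at least $\lambda$. Then some random spanning arborescence uses each arc with probability at most its capacity divided by $\lambda$.*
4. *(Gale, see [22]) If $a\in\mathbb R^V$ satisfies $a(S)\ge-d(S)$ for all $S$, some flow within the edge capacities has net inflow at most $a(v)$ at each vertex $v$.*
5. *[6] For every $q$, some $Z\subseteq\{1,\dots,q\}$ with $|Z|\ge qe^{-O(\sqrt{\log q})}$ contains no nontrivial arithmetic progression of length three.*
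6. *[7] For $N$ a power of two, some network of $O(N\log N)$ two-by-two crossbars realizes every permutation of $N$ inputs.*

### 2.1 Certifying the strength with one number per vertex

For $b\in\mathbb R^V$, put
$$\lambda_b=b(V)-I(V),\qquad g_b(S)=b(S)-\lambda_b-I(S).$$

**Fact 2** *Some $b^*\in[0,2I(V)]^V$ has $\lambda_{b^*}=\sigma$ and $g_{b^*}(S)\ge0$ for all $S\ne\emptyset$. Conversely, if $g_b(S)\ge-\zeta d(S)$ for all proper $S$, then $\lambda_b\le(1+2\zeta)\sigma$.*

PROOF. Direct the trees of an optimal packing away from a vertex $r$, and direct the unused weight arbitrarily. Let $b^*(v)$ be the indegree of $v$, increased by $\sigma$ for $v=r$. Then $b^*(S)-I(S)$ is the weight entering $S$, plus $\sigma$ if $r\in S$. This is at least $\sigma$.

For the converse, an optimal partition $P$ gives
$$w(\delta P)-\lambda_b(|P|-1)=\sum_{S\in P}g_b(S)\ge-2\zeta\, w(\delta P).\qquad\square$$

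### 2.2 From directed cuts to the strength

A *network* is a capacitated digraph with a source $\mathbf 1$, a sink $\mathbf 0$, and no arc between these two. An *assignment* gives each other vertex $v$ a value $x_v\in\{0,1\}$. The source has value 1 and the sink has value 0. An arc $(u,v)$ of capacity $c$ costs $c\,x_u(1-x_v)$. The minimum cut is the least total cost of an assignment.

**Fact 3** *Consider a network with $N$ nonterminal vertices, each incident to capacity at most 2. Let $0\le\theta\le2N$ and $\Delta>0$. There is a weighted graph on $2N+1$ vertices whose strength is*

- *at least $20$ if the minimum cut is at least $\theta$;*
- *at most $20-\Delta/(2N)$ if the minimum cut is at most $\theta-\Delta$.*

*A pass over this graph can be simulated by a pass over the network, using $O(N)$ counters.*

PROOF. Give each nonterminal $v$ a copy $v'$, and redirect the arcs $(v,\mathbf0)$ to $v'$. Put an arc of capacity $8/N$ from each copy to each other copy. Charge $\theta/N$ for each copy of value 1. Let $U$ be the set of the $2N$ vertices, and let $\mathcal E(X)$ be the cost when $X\subseteq U$ is the set of vertices of value 1.

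If $j\le N/2$ copies disagree with the other copies, flipping them saves at least $8j(N-j)/N\ge4j$ and costs at most $4j$. So the copies may be assumed equal. Hence $\min\mathcal E$ is the smaller of $\theta$ and the minimum cut, and $\mathcal E(U)=\theta$.

Forget the directions of the arcs within $U$. Expanding the costs gives
$$\mathcal E(X)=\text{constant}+a(X)-I(X),$$
with $|a(v)|\le10$ and weighted degrees at most 18. Add a vertex $r$, joined to each $v\in U$ by an edge of weight $20-a(v)$. These edges are produced from counters at the end of the pass.

Consider $w(\delta P)-20(|P|-1)$. Splitting a part $Y\subseteq U$ with $|Y|\ge2$ into singletons changes it by at most $9|Y|-20(|Y|-1)<0$. So it is minimized by a partition made of one part $X\cup\{r\}$ and singletons. For such a partition it equals
$$I(U)-I(X)-a(U\setminus X)=\mathcal E(X)-\theta .$$
Both claims follow, since $|P|-1\le2N$. □

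## 3 A multi-pass approximation

**Theorem 2** *For all $p\ge1$ and $0<\varepsilon\le1$, the strength can be approximated within $1+\varepsilon$, with high probability, in $p$ passes and $\tilde O(n/\varepsilon^{2^p/(2^p-1)})$ bits. The hidden factors do not depend on $p$ or $\varepsilon$. The running time is not bounded by a polynomial.*

Each pass improves a vector $b$ as in Fact 2. For this we must estimate $I(S)$ accurately when $g_b(S)$ is small. In any orientation, $I(S)$ is the sum of the indegrees in $S$ minus the weight entering $S$. Indegrees can be counted exactly, so only the entering weight has to be sampled. We therefore look for a few orientations such that each set with small $g_b(S)$ is entered by little weight in one of them.

Exact degrees are used to reduce variance in [2], and sampling in residual graphs goes back to [16]. The centroid decomposition of an arborescence is used for directed cuts in [8]. We learn the orientations by multiplicative weights and averaging, in the manner of [18].

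Put
$$K=2600,\qquad s=K^2(2/\varepsilon)^{2^p/(2^p-1)},\qquad M=\lceil1300\,ns\ln n\rceil .$$
If $s>n$, we store the weight matrix. Otherwise we may assume $p\le1+\log_2\log_2 n$, since further passes change $s$ by at most a factor 2. We take $n$ to be a power of two.

Let $\kappa=\log_2n$. We multiply all weights by $\kappa$ and treat an edge of weight $w$ as $w$ unit edges. The sparsifier below detects whether $G$ is connected, so we assume that it is. Then $\sigma\ge\kappa$.

### 3.1 The first pass

Call an edge set *sparse* if it has at most $8\kappa(|X|-1)$ edges inside every nonempty vertex set $X$. Call $X$ *tight* if equality holds.

**Step 1:** Compute all degrees, and a sparsifier $\hat d$ with $\xi=s^{-1/2}$.

**Step 2:** In parallel, do the following for each $\Lambda=\kappa2^j$ up to four times the total weight. Maintain a sparse set $F$, initially empty. Call an arriving edge *live* if $F$ would remain sparse with it, and in that case add it to $F$ with probability $\kappa/\Lambda$. Count the number $W$ of live edges. Keep $2pM$ independent uniform samples of the live edges, by reservoir sampling.

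**Step 3:** After the pass, use the strength of the sparsifier to select $\Lambda$ with $\sigma\le\Lambda<4\sigma$. Contract all the tight sets of the corresponding $F$, keeping the loops.

Step 2 follows the sampling lemma of Karger, Klein and Tarjan [15].

**Lemma 1** *With high probability, $W\le64n\sigma$ and the contraction preserves the strength. Every edge that does not become a loop is live.*

PROOF. An edge that is not live lies inside a tight set, and tight sets remain tight. This gives the last claim.

There are at most three possible choices of $\Lambda$, so fix one. Toss the coins of all edges in advance. The first $16n\Lambda$ live edges would give $16\kappa n$ successes on average, whereas $|F|<8\kappa n$. By Chernoff's bound, $W\le16n\Lambda$ with high probability.

Fix an optimal partition $P$. Any $j\ge2$ of its parts are joined by at most $\sigma(j-1)$ edges, since otherwise merging them would contradict the definition of $\sigma$. The expected number of successes among these edges is at most $\kappa(j-1)$. The probability of $8\kappa(j-1)$ successes or more is thus at most $n^{-8(j-1)}$. By a union bound over the at most $n^j$ choices for each $j$, with high probability this never happens.

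A tight set $X$ meeting $j\ge2$ parts would contain at least
$$8\kappa(|X|-1)-8\kappa(|X|-j)=8\kappa(j-1)$$
edges of $F$ between these parts. So no such set exists, and $P$ survives the contraction. Contraction cannot decrease the strength. □

From now on, $V$ is the vertex set of the contracted graph.

**Definition 1** *For $0<\zeta\le1$, a $\zeta$-certificate consists of a vector $b\in[0,2I(V)]^V$ with $\lambda_b\ge\sigma$ and of a function $\hat f$ computable from the memory. Writing $f=g_b+\zeta\hat d$, we require, for all proper $S$,*
$$f(S)\ge\tfrac\zeta2\hat d(S),\qquad |f(S)-\hat f(S)|\le\tfrac12\hat f(S).$$

Since $\hat d\le2d$, Fact 2 gives
$$\sigma\le\lambda_b\le(1+2\zeta)\sigma\le3\sigma.\tag{1}$$

**Lemma 2** *Let $\hat I$ and $\mathrm{err}$ be computable from the memory, with $|\hat I-I|\le\mathrm{err}$ on proper sets. Suppose that some $b^\circ\in[0,2I(V)]^V$ has $\lambda_{b^\circ}\ge\sigma$ and, on proper sets,*
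$$g_{b^\circ}+\tfrac\zeta4\hat d\ge3\,\mathrm{err}.$$
*Then a $\zeta$-certificate can be found without reading the stream.*

PROOF. Search the grid of step $1/\lceil4n/\zeta\rceil$ in $[0,2I(V)]^V$ for a vector $b$ that maximizes $\lambda_b$ subject to
$$b(S)-\lambda_b-\hat I(S)+\tfrac\zeta2\hat d(S)\ge2\,\mathrm{err}(S)\quad\text{for all proper }S.$$
The vector $b^\circ$ satisfies this with a margin of $\zeta\hat d(S)/4\ge\zeta/4$. Rounding it up to the grid loses at most $\zeta/4$ and does not decrease $\lambda_{b^\circ}$. Hence $\lambda_b\ge\sigma$.

Put $\hat f(S)=b(S)-\lambda_b-\hat I(S)+\zeta\hat d(S)$. Then $\hat f\ge2\,\mathrm{err}+\zeta\hat d/2$ and $|f-\hat f|\le\mathrm{err}$. This gives both conditions. □

### 3.2 The following passes

Suppose that we have a $\zeta$-certificate with $\zeta\ge1/s$, and write $\lambda=\lambda_b$. Note that
$$\hat d/s\le\zeta\hat d\le3\hat f.\tag{2}$$
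Call a proper set *critical* if $\hat f(S)\le\lambda/3$.

**Lemma 3** *There are $O(s\log n)$ trees on the vertex set $V$ such that every critical set is connected in one of them.*

PROOF. Let $h(S)=b(S)-I(S)+\zeta\hat d(S)$. Then $h(\emptyset)=0$, and $h(S)=\lambda+f(S)\ge\lambda$ for $S\neq\emptyset$. Also $h(V)=\lambda$.

We can write $h(S)=a(S)+d'(S)$, where $a$ is a vector and $d'$ is the cut function of a graph with some weights $w'$. Fact 1(4) gives a flow $\varphi$ in this graph, with $\varphi_{uv}=-\varphi_{vu}$, whose net inflow at $v$ is at most $a(v)$. Give each arc $(u,v)$ the capacity $w'_{uv}+\varphi_{uv}$. Add a root, with an arc to each $v$ of capacity $a(v)$ minus the net inflow at $v$. The capacity entering $S$ is then $h(S)$.

Take the random arborescence of Fact 1(3). As $h(V)=\lambda$, the root has one child, and deleting the root leaves a tree on $V$. A critical set has $f(S)\le\lambda/2$, so it is entered at most $3/2$ times on average. With probability at least $1/2$ it is entered once, and it is then connected in the tree.

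A critical set also has $d(S)\le2f(S)/\zeta\le3s\sigma$. By Fact 1(2), there are $n^{O(s)}$ critical sets. Hence $O(s\log n)$ independent trees suffice. □

We find such trees by exhaustive search. We decompose each of them by deleting a centroid and recursing on the components. This gives pairs $(v,R)$, where $v$ is the centroid of the *region* $R$. The regions of one tree have total size $O(n\log n)$. A connected set $S$ satisfies $v\in S\subseteq R$ for some pair: take for $v$ the first deleted vertex of $S$.

Assign each critical set to the first such pair in our list. The sets assigned to one pair form a *group*. The noncritical proper sets form one more group, whose region is $V$.

Let $\mu$ be a nonnegative measure on a group, and put $y_v=\mu\{S:v\in S\}$. Let $O(\mu)$ be the orientation that directs each edge from the larger value of $y$ to the smaller, with ties broken by a fixed order. Write $\mathrm{in}_O(S)$ for the weight entering $S$ in an orientation $O$.

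**Lemma 4** $\ \sum_S\mu(S)\,\mathrm{in}_{O(\mu)}(S)\le5\sum_S\mu(S)\hat f(S)$.

PROOF. An edge $uv$ enters sets of total measure $\min(y_u,y_v)-\mu\{S:u,v\in S\}$. Put $L_x=\{v:y_v>x\}$ and $y^*=\max_v y_v$. The left-hand side equals
$$\int_0^{y^*}I(L_x)\,dx-\sum_S\mu(S)I(S).$$
Substitute $I(S)=b(S)-\lambda-f(S)+\zeta\hat d(S)$. The terms in $b$ cancel, and $f(L_x)\ge0$. Moreover $\int\hat d(L_x)\,dx\le\sum_S\mu(S)\hat d(S)$, because $|y_u-y_v|$ is at most the measure of the sets separating $u$ from $v$. The expression is therefore at most
$$\sum_S\mu(S)f(S)+\lambda\Big(\sum_S\mu(S)-y^*\Big).$$
If all the sets of the group contain a common vertex, the last term is zero. In the remaining group, $\lambda<3\hat f(S)$. We conclude with $f\le\frac32\hat f$. □

For proper $S$, put $\pi(S)=n^{-4\lceil3\hat d(S)/\lambda\rceil}$. By (1) and Fact 1(2),
$$\sum_S\pi(S)\le\sum_{j\ge1}2n^{-2j}\le1.$$
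Also $\lceil3\hat d(S)/\lambda\rceil\le4\hat d(S)/\sigma$. With Lemma 1 and the choice of $M$, this gives
$$\frac WM\ln\frac{2n^2}{\pi(S)}\le\frac{\hat d(S)}s.\tag{3}$$

Let $\gamma(S)$ be the power of two in $[5\hat f(S)/W,\,10\hat f(S)/W)$. The pass uses $2M$ samples from Step 2 that have not been used before. Call the first $M$ of them $e_1,\dots,e_M$.

**Step 4:** For each group, define orientations $O_1,\dots,O_M$ as follows. Let $N_t(S)$ count the indices $\tau\le t$ for which $e_\tau$ enters $S$ in $O_\tau$. On the sets of the group with $\gamma(S)\le1/2$, put
$$\mu_t(S)=\pi(S)(1-\gamma(S))^t\,2^{N_{t-1}(S)},\qquad O_t=O(\mu_t).$$
Let $\bar O$ be the fractional orientation obtained by averaging the $O_t$.

**Step 5:** Read the stream. For each group and each vertex of its region, count the indegree of that vertex in $\bar O$. A loop counts once.

**Step 6:** For a proper set $S$, take the orientation $\bar O$ of its group. Estimate $\mathrm{in}_{\bar O}(S)$ as $W/M$ times the contribution of the other $M$ samples. Let $\hat I(S)$ be the sum of the indegrees in $S$ minus this estimate.

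**Lemma 5** *With probability at least $1-3/n^2$, every proper set satisfies*
$$|\hat I(S)-I(S)|\le12\sqrt{\hat f(S)\hat d(S)/s}.$$

PROOF. We first show that $\mathrm{in}_{\bar O}(S)\le52\hat f(S)$. If $\gamma(S)>1/2$, this holds because $W<20\hat f(S)$.

Summing over all other sets, each with the orientations of its own group, define
$$\Phi_t=\sum_S\pi(S)(1-\gamma(S))^t2^{N_t(S)},\qquad
\Psi_t=\sum_S\pi(S)\,2^{-N_t(S)}\exp\Big(\sum_{\tau\le t}\frac{\mathrm{in}_{O_\tau}(S)}{2W}\Big).$$
Given the past, $e_t$ enters $S$ with probability $\mathrm{in}_{O_t}(S)/W$. So $\Psi_t$ is a supermartingale, since $1-x/2\le e^{-x/2}$. By Lemma 4, the conditional expectation of $\Phi_t$ is
$$\sum_S\mu_t(S)\Big(1+\frac{\mathrm{in}_{O_t}(S)}W\Big)\le\sum_S\mu_t(S)(1+\gamma(S))\le\Phi_{t-1}.$$
Both start at a value at most 1. With probability at least $1-2/n^2$, both end at a value at most $n^2$.

Multiply the terms of $S$ in $\Phi_M$ and $\Psi_M$, and use $1-\gamma\ge e^{-2\gamma}$. With (3) and (2), we get
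$$\mathrm{in}_{\bar O}(S)\le4\gamma(S)W+\frac{4W}M\ln\frac{n^2}{\pi(S)}\le52\hat f(S).$$

The error of $\hat I(S)$ is the error of the estimate in Step 6. By Bernstein's inequality and (3), with probability at least $1-\pi(S)/n^2$ it is at most
$$\sqrt{2\,\mathrm{in}_{\bar O}(S)\,\hat d(S)/s}+\hat d(S)/s\le(\sqrt{104}+\sqrt3)\sqrt{\hat f(S)\hat d(S)/s}.$$
A union bound finishes the proof. □

PROOF. **[Theorem 2].** Put $\zeta_i=(K^2/s)^{1-2^{-i}}$, which lies in $[1/s,1]$. We show that pass $i$ gives a $\zeta_i$-certificate.

After the first pass, let $\hat I(S)$ be half of the degree sum of $S$ minus $\hat d(S)/2$. Lemma 2 applies with $\mathrm{err}=\hat d/(2\sqrt s)$, $b^\circ=b^*$ and $\zeta=\zeta_1$.

Now suppose that we have a $\zeta_i$-certificate $(b,\hat f)$, and run Steps 4 to 6. Let $\theta=(s\zeta_i)^{-1/2}\le1$, so that $\theta\zeta_i=1/(\theta s)=\sqrt{\zeta_i/s}$. By Lemma 5 and the inequality of arithmetic and geometric means, we can take
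$$\mathrm{err}=\tfrac\theta6\hat f+216\sqrt{\zeta_i/s}\;\hat d .$$
The vector $b^\circ=(1-\theta)b^*+\theta b$ has $\lambda_{b^\circ}\ge\sigma$, and
$$g_{b^\circ}\ge\theta g_b\ge\tfrac\theta2\hat f-\sqrt{\zeta_i/s}\;\hat d=3\,\mathrm{err}-649\sqrt{\zeta_i/s}\;\hat d .$$
So Lemma 2 applies with $\zeta=K\sqrt{\zeta_i/s}=\zeta_{i+1}$. Rounding the parameters to $O(\log n)$ bits affects only the constants. Finally $\zeta_p=\varepsilon/2$, and by (1) we can output $\lambda_b$, after undoing the scaling by $\kappa$.

It remains to bound the space. The sparsifier, the samples, the trees and the counters take $\tilde O(ns)$ bits. Functions of sets and orientations are not stored, but recomputed when needed.

To replay Step 4 for one group, we record the $M$ directions of $e_\tau$ in $O_\tau$, and we obtain each $y_v$ by enumerating all sets. The numbers $\mu_t(S)$ are dyadic rationals with $\tilde O(M)$ bits. This computation calls the function $\hat f$ of the previous pass, so the recursion has depth $O(p)=O(\log\log n)$. The working space is therefore also $\tilde O(ns)$. □

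## 4 A matching lower bound

**Theorem 3** *Fix $p\ge1$, $\alpha>0$ and $\beta<\min\big(1,\alpha/(1-2^{-p})\big)$. For large $n$, no randomized $p$-pass algorithm with $n^{1+\beta}$ bits approximates the strength within $1+n^{-\alpha}$, with probability $2/3$, on all streams of total weight at most $n^5$.*

We build networks whose minimum cuts encode a string that the algorithm cannot learn. The encoding is recursive. A key hidden for $i-1$ passes selects a few entries in large random tables, and their parity masks the string during pass $i$.

This recursion, with Ruzsa–Szemerédi graphs [21], parities and hidden routing, follows the hiding constructions of [4, 10, 5]. What is new is that we track the cost of changing one encoded bit, and lose only a square root at each level. For this we store the tables in a Hadamard basis, an idea used for cut sketches in [11].

### 4.1 Networks that hold a string

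**Definition 2** *A network with a list of* output *vertices* holds *a string $z$ with* force *$r>0$ and* base *$\theta$ if the following two conditions are met. Some assignment costs $\theta$. Every assignment whose outputs differ from $z$ in $j$ places costs at least $\theta+rj$.*

**Lemma 6** *Let a network hold $z$ with force $r$ and base $\theta$. Add new vertices, and new arcs that meet the old nonterminal vertices only at outputs. Suppose that some of the new arcs, called active, satisfy the following conditions.*

- *(a) Each old output meets active capacity at most $r/2$.*
- *(b) With the old outputs fixed to $z$, the active arcs hold $z'$ on some new vertices, with force $r'\le r/2$ and base $\theta'$.*
- *(c) In some assignment attaining $\theta'$, the other new arcs cost nothing.*

*Then the whole network holds $(z,z')$ with force $r'$ and base $\theta+\theta'$.*

PROOF. Suppose that $j$ old outputs and $j'$ new outputs are wrong. The old arcs cost at least $\theta+rj$. By (a) and (b), the active arcs cost at least $\theta'+r'j'-rj/2$. By (c), the value $\theta+\theta'$ is attained. □

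**Lemma 7** *Let a network hold a string with force $r$. Consider a network of crossbars, each controlled by two held vertices with complementary values. Suppose that its inputs are held vertices, and that each held vertex is used at most once. Then we can add arcs of capacity $r/16$ so that the old string and the outputs of the crossbar network are held with force $r/16$. The added arcs and the increase of the base do not depend on the held string.*

PROOF. Let $c,\bar c$ be complementary controls. A *switch* from $a$ to $b$ blocked by $c$ has two new vertices $u,u'$ and the five arcs
$$(a,u),\quad(u,u'),\quad(u',b),\quad(c,u),\quad(u',\bar c).$$
Take $r/16$ as the unit, and minimize over $u$ and $u'$. If $x_c=1$, the cost is 1 whatever $x_a$ and $x_b$ are. If $x_c=0$, the cost is $x_a(1-x_b)$. Two opposite switches form a *wire*, which costs 2 when it is blocked and $|x_a-x_b|$ otherwise.

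A crossbar consists of two straight wires blocked by $c$ and two crossed wires blocked by $\bar c$. Exactly two of its wires are blocked. The open wires of the whole network form disjoint paths from its inputs to its outputs, so each wrong output costs at least one more unit. Each held vertex meets at most 8 new arcs, and Lemma 6 applies with all arcs active. □

### 4.2 Hiding a string for $i$ passes

Fix $0<\eta<\gamma<1$ and $t=\lceil4/\eta\rceil$, and let $m\to\infty$. Let $k$ be the largest power of $2^{2^p}$ not exceeding $m^\gamma$.

**Lemma 8** *Let $0\le i\le p$ and $m\le\ell\le m^{1+o(1)}$. There are a set of $m^{1+o(1)}$ vertices with $\ell$ outputs, a number $\theta$, and a power of two $r_i$ with*
$$k^{2^{-i}-1}m^{-o(1)}\le r_i\le k^{2^{-i}-1}.$$
*For each $z\in\{0,1\}^\ell$ there is a distribution $\mathcal D_i(z)$ of streams of arcs on these vertices, with the following properties.*

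- *(i) Each output meets capacity at most 1, and each nonterminal meets capacity at most 2. All capacities are multiples of one fixed power of two, which is at least $m^{-2}$.*
- *(ii) With probability $1-o(1)$, the network holds $z$ with force $r_i$ and base $\theta$.*
- *(iii) Take any constant $C$ and any deterministic $i$-pass algorithm with $Cm^{1-\eta}k$ bits. Its final states on $\mathcal D_i(z)$ and $\mathcal D_i(z')$ have total variation distance $o(1)$, uniformly in the algorithm and in $z,z'$.*

Algorithms may perform arbitrary computations between two items. For $i=0$, use an arc of capacity $r_0=1$ from $\mathbf1$ to output $j$ if $z_j=1$, and from output $j$ to $\mathbf0$ otherwise. Property (iii) is then trivial, as no pass is made.

Let $i\ge1$. Put $r=r_{i-1}$, $\rho=k^{2^{1-i}}$ and $q=k/\rho$. Let $L$ be the least power of two with $L\ge\sqrt{6\rho\ln m}$, and let $\nu=r/(4\rho L)$. The new network contains the network of level $i-1$ for a string called the *key*. Whenever we say that a vertex belongs to the key, we mean that it is a fresh output of that network.

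**Step 1 (tables).** Take $Z$ from Fact 1(5). Consider the bipartite graph with sides $\{1,\dots,2q\}$ and $\{1,\dots,3q\}$ that is the union of the matchings
$$M_x=\{(x+y,\,x+2y):y\in Z\},\qquad1\le x\le q.$$
These matchings are edge-disjoint. They are also induced. Indeed, $(x'+y',x'+2y')=(x+y_1,x+2y_2)$ gives $y_1+y'=2y_2$, so $y_1=y'$ and $x'=x$.

Take $\lceil2\ell/(|Z|\rho)\rceil$ disjoint copies of this graph. Replace each vertex by a block of $\rho$ vertices, and each edge by a complete bipartite graph. The result has $m^{1+o(1)}$ vertices and degrees at most $k$. Each $M_x$, taken over all copies, covers the same number $R\ge2\ell$ of right vertices.

Let $h_0,\dots,h_{\rho-1}$ be the rows of a Hadamard matrix of order $\rho$, with $h_0$ all ones. We view them as functions on each left block. A *table* $B$ consists of independent uniform signs $B^{x,j}_v$, for $1\le x\le q$, $1\le j<\rho$ and $v$ a right vertex covered by $M_x$. It thus has at least $k/2$ *strings* $B^{x,j}$, each of length $R$.

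For each edge $uv$ that comes from $M_x$, create a *data arc* from the left vertex $u$ to the right vertex $v$, of capacity
$$\nu\Big(L+\sum_{j=1}^{\rho-1}B_v^{x,j}h_j(u)\Big).$$
The sum is truncated to $[-L,L]$ if necessary. By Hoeffding's inequality, this happens with probability at most $2m^{-3}$ for each arc, and hence with probability $o(1)$ overall.

The left vertices belong to the key. Each right vertex $v$ is joined to a key vertex $c_v$ by two opposite arcs of capacity $\nu\rho L/2$.

We take $t$ independent tables $B_1,\dots,B_t$. We build this structure twice for each of them, once for $B_a$ and once for $-B_a$.

**Step 2 (selection).** For each $a\le t$, choose a uniform string index $\iota_a=(x,j)$. In both structures of table $a$, the key is set as follows.

- A left vertex $u$ has value 1 exactly when it is covered by $M_x$ and $h_j(u)=1$.
- A vertex $c_v$ has value 0 exactly when $v$ is covered by $M_x$.

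**Step 3 (shift).** For each $a$, choose a uniform $\tau_a\in\{0,\dots,\ell-1\}$. Feed the right vertices of each structure into a network from Fact 1(6), padded with key vertices of value 0 and controlled by key vertices. Set the controls so that entries $\tau_a+1,\dots,\tau_a+\ell$ of the selected string arrive at the first $\ell$ outputs.

Reading $+1$ as 1 and $-1$ as 0, call these bits $s_{a,1},\dots,s_{a,\ell}$. The second structure of table $a$ supplies their complements.

**Step 4 (mask).** Put $u_j=s_{1,j}\oplus\dots\oplus s_{t,j}$. The key contains $z_j\oplus u_j$ and its complement. Pass this pair through a chain of $t$ crossbars, where the $a$-th is controlled by $s_{a,j}$ and its complement. The first output of the chain is output $j$ of the network.

The stream has $t+1$ segments. Segment $a\le t$ lists the data arcs of table $a$. The last segment is a stream drawn from $\mathcal D_{i-1}(\text{key})$, followed by all the remaining arcs, which are fixed.

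The key has a fixed length between $m$ and $m^{1+o(1)}$. It is a function of $\iota=(\iota_a)$, $\tau=(\tau_a)$ and $z\oplus u$ only.

PROOF. **[Lemma 8, (i) and (ii)].** Assume that no truncation occurs and that the key is held with force $r$. We apply Lemma 6 to the arcs of Step 1. The active arcs are the data arcs of the selected matchings and the arcs at the vertices $c_v$. Each key vertex meets active capacity at most $2L\rho\nu=r/2$.

Fix the key to its value, and consider a structure with table $B$ and selected index $(x,j)$. Let $v$ be covered by $M_x$. The value $x_v=1$ costs $\nu\rho L/2$. By orthogonality of the $h_j$, the value $x_v=0$ costs
$$\nu\sum_{u:\,h_j(u)=1}\Big(L+\sum_{j'=1}^{\rho-1}B_v^{x,j'}h_{j'}(u)\Big)=\frac{\nu\rho}2\big(L+B_v^{x,j}\big).$$
So $v$ takes the value 1 exactly when $B_v^{x,j}=+1$, with a margin of $\nu\rho/2$. The two copies of $v$, for $B$ and for $-B$, together cost $\nu\rho(L-1/2)$, whatever the table is.

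A right vertex not covered by $M_x$ takes the value 1 at no cost, with at least the same margin. Since $M_x$ is induced, every inactive arc has a tail of value 0 or a head of value 1, so it costs nothing.

The key and the right vertices are therefore held with force $\nu\rho/2=r/(8L)$ and a fixed base. Applying Lemma 7 to Step 3, and then to Step 4, shows that $z$ is held with a fixed base and with force
$$r_i=\frac{r}{2048L}.$$
As $\sqrt\rho\le L\le\sqrt\rho\,m^{o(1)}$, this is in the required range.

For (i), note that $r\le\rho/k$. The data arcs at a vertex thus have total capacity at most $2L\nu k\le1/2$. The other new arcs at a vertex have total capacity at most $1/2$, and the key vertices previously met capacity at most 1. Finally, all the new capacities are multiples of $\min(\nu,r_i)$. This is a power of two, and it is at least $k^{-3/2}m^{-o(1)}\ge m^{-2}$. □

PROOF. **[Lemma 8, (iii)].** Fix an $i$-pass algorithm. Let $\Pi$ be the list of its states at the ends of all segments, up to the end of segment $t$ in pass $i$. It has $O(m^{1-\eta}k)$ bits.

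For any value $\pi$, the event $\Pi=\pi$ is an intersection of $t+1$ events, each depending on one segment. Indeed, it says that each segment takes certain states to certain other states. Given the tables and the key, the law of the last segment depends only on the key. So, given the key and $\Pi$, the law of the last segment does not depend on $z$. The same then holds for the final state. It is thus enough to show that the law of $(\text{key},\Pi)$ is within $o(1)$ of a law that does not depend on $z$.

*Removing the key.* Let $\Pi_0$ be the list obtained when the last segment encodes the all-zero key instead. For fixed tables, the list can be computed by an algorithm that makes $i-1$ passes over the stream of the key, using $O(m^{1-\eta}k)$ bits. By induction, $(\text{key},\Pi)$ and $(\text{key},\Pi_0)$ are within $o(1)$ of each other.

Now $\Pi_0$ is independent of $(\iota,\tau)$, and it does not involve $z$. It remains to show that $u$ is, on average, within $o(1)$ of uniform given $(\Pi_0,\iota,\tau)$.

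*The mask is almost uniform.* With probability at least $1-1/m$, the value $\pi$ of $\Pi_0$ has probability at least $2^{-H}$, where $H=O(m^{1-\eta}k)$. Condition on such a value. The tables remain independent, by the product form of the event. The entropy of each table is at most $H$ below its maximum.

Define the *deficit* of an entry as 1 minus its entropy given the earlier entries of its string. By the chain rule and subadditivity, the deficits of a table sum to at most $H$. For fixed $j$, the position of $s_{a,j}$ is uniform among at least $k\ell/2$ entries. So its expected deficit is at most $2H/(k\ell)$.

Let $\beta_{a,j}$ be the expectation of $(-1)^{s_{a,j}}$ given $\iota_a$, $\tau_a$ and the earlier entries of that string. A bit of bias $\beta$ has entropy at most $1-\beta^2/2$. Hence
$$\mathbb E\,\beta_{a,j}^2\le\frac{4H}{k\ell}=O(m^{-\eta}).$$

These data, taken for all $a$, determine $u_1,\dots,u_{j-1}$. Given them, the bias of $u_j$ is $\prod_a\beta_{a,j}$, a product of independent factors. Its expected absolute value is $O(m^{-\eta t/2})=O(m^{-2})$. Summing over $j\le\ell$ bounds the expected distance of $u$ from uniform by $O(\ell/m^2)=o(1)$. □

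PROOF. **[Theorem 3].** We may assume $\beta>0$. Choose
$$\beta<\gamma<\min\big(1,\alpha/(1-2^{-p})\big),\qquad\eta=(\gamma-\beta)/2 .$$
Apply Lemma 8 with $i=p$ and $\ell=m$, taking for $z$ either the all-zero or the all-one string. Append an arc of capacity $r_p$ from $\mathbf1$ to each output. With probability $1-o(1)$, the minimum cut is $\theta+mr_p$ in the first case and $\theta$ in the second.

Let $N$ be the number of nonterminals, and choose the largest $m$ for which $2N+1\le n$. Then $n=m^{1+o(1)}$. Apply Fact 3 with threshold $\theta+mr_p$ and $\Delta=mr_p$. The strength is at least 20 in the first case. In the second, it is smaller than 20 by at least
$$\frac{mr_p}{2N}\ge n^{-\gamma(1-2^{-p})-o(1)},$$
which exceeds $20n^{-\alpha}$ for large $n$. By (i), scaling the weights to integers gives a total weight of $O(n^4)$.

An approximation within $1+n^{-\alpha}$ would therefore distinguish the two cases with advantage $1/3-o(1)$. After fixing its random choices, we get a deterministic algorithm with the same advantage. With the counters of Fact 3, it uses
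$$n^{1+\beta}+\tilde O(n)\le m^{1-\eta}k$$
bits. This contradicts Lemma 8(iii). □
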